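# Simultaneous confidence bands for heterogeneous treatment effects estimated by black-box learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal machine learning estimators of the conditional average treatment effect (CATE) allow any regression algorithm in their final stage. The half-sample bootstrap bands reported with them, however, have been justified only for algorithms that behave like sums of independent terms. We remove this restriction. We prove that the largest error of an arbitrary stable learner, averaged over subsamples, is dominated by its half-sample analogue, with constant one. From this we construct a band with finite-sample simultaneous coverage at $p$ covariate values under two conditions. At each value separately, the learner must fall on either side of the truth with non-negligible probability. The effect of deleting of order $\log p$ individuals must also be bounded with high probability. No linear approximation, normal limit or moment condition is needed, and the order $\log p$ cannot be reduced. A second band dispenses with the deletion condition and covers the median curve of every learner. For linear learners, both bands have optimal width to first order as the effective number of comparisons grows. We apply the results to a monotone CATE with outcomes missing at random.

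## 1 Introduction

An estimate of the CATE, $\theta(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$, is typically searched for the patients who benefit most or least from treatment. Such a search calls for confidence intervals (CIs) that hold at many values of $x$ at once.

Point estimation of the CATE is now largely model-agnostic. The DR-learner (Kennedy, 2023) and EP-learner (van der Laan et al., 2024) construct pseudo-outcomes and pass them to a regression algorithm of the user's choice. Pryce et al. (2024) extended both to outcomes that are missing at random (MAR), obtaining the mDR-learner and mEP-learner. Inference has not kept pace. In their trial analysis, the main estimates come from a Super Learner followed by a median over cross-fitting seeds. To report CIs they had to switch to a single untuned random forest, because the half-sample bootstrap of Ritzwoller and Syrgkanis (2024) does not cover their preferred estimator. They identify inference for a wider class of algorithms as an open problem.

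The difficulty is that bootstrap theory for maxima first linearizes the estimator and then applies a high-dimensional central limit theorem. For a general learner neither step is available, and the usual band can have coverage tending to zero. We show that half-sampling nevertheless bounds the largest error of the learner. Consequently, for a learner that tolerates a few deletions, a weak pointwise condition is enough for simultaneous inference.

After reviewing earlier work (Section 2), we give the comparison inequality and two bands (Section 3). We then study their width and the sharpness of our conditions (Section 4), apply them to the mDR-learner (Section 5) and discuss limitations (Section 6). Proofs are in the Appendix.

## 2 Background

### 2.1 Setting

We observe independent records $O_i=(Z_i,A_i,C_i,C_iY_i)$, $i=1,\dots,n$. Here $Z$ contains baseline covariates, $X\subseteq Z$, $A$ is a binary treatment, and $C=1$ when the outcome $Y$ is observed. Write $\pi(Z)=P(A=1\mid Z)$, $G(A,Z)=P(C=1\mid A,Z)$ and $\mu^a(Z)=\mathbb E[Y\mid A=a,C=1,Z]$. Assumptions A1–A5 of Pryce et al. (2024) are consistency, no unmeasured confounding, positivity of treatment, MAR and positivity of observation. Under them, the pseudo-outcome

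$$
Y_{mDR}=\frac{\{A-\pi(Z)\}C}{\pi(Z)\{1-\pi(Z)\}G(A,Z)}\{Y-\mu^A(Z)\}+\mu^1(Z)-\mu^0(Z)\tag{1}
$$

has conditional mean $\theta(X)$. The mDR-learner regresses an estimate of (1) on $X$.

We treat this whole procedure as a black box, and our main theorems use only that the records are independent elements of a standard Borel space. A *list* $\omega$ has $n$ slots, each containing a record or a blank. The full data form the list $O$. For $S\subseteq\{1,\dots,n\}$, the list $\omega_S$ is $\omega$ with the slots outside $S$ blanked. A *learner* is any Borel map $T$ from lists to $\mathbb R^p$, with $T_j$ estimating $\theta_j=\theta(x_j)$. Independent random labels, such as fold memberships, can be appended to the records.

We fix scales $\lambda_j>0$ and write $\|v\|=\max_j|v_j|/\lambda_j$. The symbols $P^*$ and $\mathbb E^*$ refer to subsampling with the data held fixed, while $P$ and $\mathbb E$ average over both.

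### 2.2 Confidence bands – Linear learners

The band used by Pryce et al. (2024) is

$$
T_j(O)\pm\hat\lambda_j\hat c .\tag{2}
$$

With $S$ a random half of the sample, $\hat\lambda_j^2$ is the $P^*$-variance of $T_j(O_S)$, and $\hat c$ is the $(1-\alpha)$ quantile of $\max_j|T_j(O_S)-T_j(O)|/\hat\lambda_j$ under $P^*$.

Ritzwoller and Syrgkanis (2024, revised 2026) justify (2) for subsampled kernel estimators. They approximate a high-dimensional U-statistic by its Hájek projection, and then use Gaussian approximation for maxima of sums, in the tradition of Chernozhukov et al. (2013). Arlot et al. (2010) give finite-sample resampling regions for means, and Deng (2020) studies slightly inflated bootstrap quantiles for sums. Recent work on the CATE also relies on particular final stages, such as splines (Rodriguez et al., 2026) or distributional nearest neighbors (Juergens, 2026).

### 2.3 Confidence bands – General learners

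Less is known without linearity. The inequality of Efron and Stein (1981) shows that resampling overestimates the variance of a general statistic on average, but it does not calibrate a maximum. Austern and Syrgkanis (2020) construct conservative bootstrap intervals for scalar statistics under stability and smoothness conditions.

The closest black-box method is the HulC (Kuchibhotla et al., 2024), which needs only control of the median bias. Its rectangular version uses a Bonferroni correction and about $\log_2(2p/\alpha)$ disjoint folds. The learner is then trained on a vanishing fraction of the data. For linear learners, the width is of order $(\log p\,\log\log p)^{1/2}$ standard errors however strongly the estimates are correlated, whereas (2) needs at most order $(\log p)^{1/2}$.

Nor can (2) simply be applied to other learners.

**Proposition 1.** *There are i.i.d. data and learners, with $p=n$, for which the simultaneous coverage of (2) tends to zero. This occurs although every $T_j$ is symmetrically distributed about $\theta_j$, and deleting any $\lceil\log^2n\rceil$ records changes the fit by $o_P(1)$ standard errors, uniformly in $j$.*

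## 3 Half-sample bootstrap extensions

### 3.1 A comparison inequality

Fix $\tau\in(0,1]$ and $0<\rho<\rho'\le1$ with

$$
1/\rho-1/\rho'=1+\tau.\tag{3}
$$

Draw nested sets $S\subseteq S'$, independently of the data and across individuals, with $P(i\in S)=\rho$ and $P(i\in S')=\rho'$. When $\rho'=1$ we have $\rho=1/(2+\tau)$. We call $S$ a *half-sample* in this case, as $\tau$ can be arbitrarily small.

A real function of lists has *sensitivity* $\eta$ if changing one slot changes its value by at most $\eta$.

**Theorem 1.** *Let $f_1,\dots,f_N$ have sensitivity $\eta_f$ and let $g_1,\dots,g_N$ have sensitivity $\eta_g$. Then*

$$
\mathbb E\max_j\{\mathbb E^*f_j(O_S)-\mathbb Eg_j(O_{S'})\}\le\mathbb E\max_j\{f_j(O_S)-g_j(O_{S'})\}+\frac{4(\eta_f+\eta_g)\log N}{\log(1+\tau)}.
$$

The left side involves unknown population means, while the maximum on the right can be computed from the data. The remainder involves neither $n$ nor any measure of non-linearity.

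**Corollary 1.** *Let $S$ be a half-sample, let each $T_j/\lambda_j$ have sensitivity $\eta$, and put $\bar T=\mathbb E^*T(O_S)$. For every $r$,*

$$
\mathbb E\big(\|\bar T-\mathbb E\bar T\|-r\big)_+\le\mathbb E\big(\|T(O_S)-\bar T\|-r\big)_++\frac{8\eta\log(2p+1)}{\log(1+\tau)}.
$$

This extends the conservativeness found by Efron and Stein from the variance to the distribution of the largest error.

A Gaussian analogy explains the result. Suppose a half-sample fit has the form $t(V+V')$, where the sampling noise $V$ and the resampling noise $V'$ are independent copies. Put $\bar t(v)=\mathbb E\,t(v+V')$. Averaging the resampling error over the *sampling* noise gives

$$
\mathbb E[t(V+V')-\bar t(V)\mid V']=\bar t(V')-\mathbb E\bar t(V),
$$

which has exactly the law of the true error. Real data have no such symmetry. The proof recovers its consequence by exchanging the two sources of noise one individual at a time.

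### 3.2 The half-sample band

Corollary 1 does not yet give a band. It requires worst-case stability, and it concerns the resampling error averaged over datasets, whereas we observe one dataset. We address both issues.

For an integer $\ell\ge1$, let

$$
W_\ell(\omega)=\max\{\|T(\omega)-T(\omega')\|:\ \omega'\text{ is }\omega\text{ with at most }\ell\text{ slots blanked}\}.
$$

This is the kind of robustness measure studied by Broderick et al. (2020). For a half-sample $S$ and numbers $\kappa\in(0,1/2]$, $\delta\ge0$ and $w\ge0$, we assume:

- **(A6) Pointwise sign condition.** For each $j$, both $P\{T_j(O_S)\le\theta_j\}$ and $P\{T_j(O_S)\ge\theta_j\}$ are at least $\kappa-\delta$.
- **(A7) Deletion condition.** $P\{W_\ell(O_S)>w\}\le\delta$.

With $\kappa=1/2$, A6 is approximate median unbiasedness. Smaller $\kappa$ allows a bias of the order of the standard error. Assumption A7 places no restriction on the remaining datasets, or on the effect of adding a record.

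Let $\Phi$ be the standard normal distribution function, and define

$$
\Gamma(x,y)=\int_0^y\Phi\{\sqrt2\,\Phi^{-1}(x)+\Phi^{-1}(z)\}\,dz,\qquad u=\frac6\alpha\,\Gamma\Big(\kappa,\frac\alpha6\Big).
$$

Then $0<u\le\alpha/12$, with equality when $\kappa=1/2$.

> **Algorithm 1: half-sample band**
>
> 1. Fit the learner on $B$ independent half-samples. Let $L_j$ be the smallest $y$ such that at least $uB$ fits have $T_j\le y$. Let $U_j$ be the largest $y$ such that at least $uB$ fits have $T_j\ge y$.
> 2. On $B$ further half-samples, compute $R=\max_j\max\{T_j-L_j,\ U_j-T_j\}/\lambda_j$. Let $\hat r$ be the smallest number exceeded by at most a fraction $\alpha/5$ of these values.
> 3. For each $j$, report $[\,L_j-(\hat r+4w)\lambda_j,\ U_j+(\hat r+4w)\lambda_j\,]$.

We write $B=\infty$ when the quantiles are computed exactly under $P^*$.

**Theorem 2.** *For $\alpha\in(0,1)$ and $\kappa\in(0,1/2]$, there are constants $c_0,C_0>0$, depending only on $(\alpha,\kappa)$, with the following property. Suppose A6 and A7 hold, with*

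$$
\delta\le c_0,\qquad\ell\ge C_0\tau^{-1}\log(2p),\qquad B\ge C_0\log(2p).
$$

*Then, with probability at least $1-\alpha$, the band of Algorithm 1 contains $\theta_j$ for all $j=1,\dots,p$.*

The guarantee holds for every sample size, data distribution and learner meeting the conditions. If A6 holds at only some points, the band covers those points simultaneously, since including the others can only increase $\hat r$.

### 3.3 The nested-sample band

Assumption A7 can be removed by using a smaller, but still constant, fraction of the data. Set

$$
\beta=\frac{\alpha}{40},\qquad K=\Big\lceil\frac4\beta\log\frac1\beta\Big\rceil,\qquad\ell=\Big\lceil\frac{8\log(2p+1)}{\beta\log(1+\tau)}\Big\rceil,
$$

and take $\rho'=1/K$ and $\rho=1/(K+1+\tau)$, so that (3) holds.

> **Algorithm 2: nested-sample band** (all quantiles under $P^*$)
>
> 1. Let $L_j$ and $U_j$ be the lower and upper quartiles of $T_j(O_S)$, defined as in Algorithm 1 with $u=1/4$.
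> 2. Let $\hat r$ be the $(1-\beta)$ quantile of $\|T(O_S)-T(O_{S'})\|$.
> 3. Let $\hat w$ be the $(1-\beta)$ quantile of $\max\{W_\ell(O_S),W_\ell(O_{S'})\}$.
> 4. For each $j$, report $[\,L_j-(\hat r+4\hat w)\lambda_j,\ U_j+(\hat r+4\hat w)\lambda_j\,]$.

**Theorem 3.** *Let $T$ be any learner, and let $\theta_j$ be a median of $T_j(O_{S'})$. For every $n$, every $p$ and every distribution of independent records, the band of Algorithm 2 contains all the $\theta_j$ with probability at least $1-\alpha$.*

Here the training fraction does not shrink with $p$ or $n$. An unstable learner produces a wider band but does not lose coverage.

### 3.4 Implementation

**Bounding the effect of deletions.** Suppose the pseudo-outcomes are fixed and bounded by $M$ in absolute value. The following elementary facts help to verify A7.

- Deleting $\ell$ records changes an average over $k>\ell$ records by at most $2M\ell/k$.
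- Consider a forest that averages arbitrary trees, with values in $[-M,M]$, over all size-$b$ subsets of $m\ge b+\ell$ records. It changes by at most $2M\ell b/m$, because at most a fraction $\ell b/m$ of the subsets contain a deleted record.
- Pointwise medians, maxima, minima and fixed convex combinations change by no more than their most affected component. This covers the median over seeds.
- Selecting among candidates, for instance by cross-validation, adds to $\delta$ the probability that $\ell$ deletions can change the winner.

If the nuisance functions are refitted in each subsample, they are part of $T$ and A7 concerns the entire procedure. If $w=o_P(\hat r)$, its value is not needed asymptotically, since $\hat r+4w$ can be replaced by $(1+\epsilon)\hat r$ for any fixed $\epsilon>0$.

**Choosing the scales.** Subgroups with many missing outcomes should receive larger $\lambda_j$. Inserting resampling standard errors directly is unsafe, and this causes the failure in Proposition 1. One option is to choose the scales on an independent pilot sample.

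Alternatively, let $\lambda_j$ be a median of a half-sample scale estimator whose logarithm satisfies A7 with unit scales. Applying Algorithm 1 to that logarithm gives simultaneous bounds $\underline\lambda_j\le\lambda_j\le\overline\lambda_j$. Using $\underline\lambda_j$ in step 2 and $\overline\lambda_j$ in step 3 then enlarges the band based on $\lambda_j$. The overall coverage is therefore at least $1-2\alpha$.

## 4 Width and sharpness

### 4.1 Width of the bands

**Proposition 2.**

*(a) Let $T$ be any learner, and suppose $P\{\|T(O_S)-\theta\|>e\}\le\epsilon u$. With probability at least $1-2\epsilon$, the band of Algorithm 1 lies within $\theta_j\pm(3e+4w)\lambda_j$ for all $j$.*

*(b) Suppose the records are i.i.d., $\lambda_j=1$, $B=\infty$ and $\tau\to0$. Let $\xi_i=\xi(O_i)$ be centered vectors with $n\operatorname{Var}(\xi_{ij})\le1$ and $\|\xi_i\|\le s_n$. Put $\Lambda=\sum_i\xi_i$ and $m_n=\mathbb E\|\Lambda\|$. Assume*

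$$
m_n\to\infty,\qquad s_n\log(2p)=o(m_n),\qquad\Big\|T(O_S)-\theta-\rho^{-1}\sum_{i\in S}\xi_i\Big\|=o_P(m_n).
$$

*For Algorithm 1, assume $w=o(m_n)$. For Algorithm 2, assume the same expansion for $(S',\rho')$, and that $W_\ell(O_S)$ and $W_\ell(O_{S'})$ are $o_P(m_n)$. Then the band lies within*

$$
\theta_j+\Lambda_j\pm\{1+o_P(1)\}m_n\quad\text{for all }j,\qquad\text{and}\qquad\|\Lambda\|=\{1+o_P(1)\}m_n .
$$

Part (a) shows that, apart from $w$, the band adapts to the learner's unknown uniform convergence rate.

In part (b), $\theta+\Lambda$ is the full-sample linear estimator. A band around it with radius $(1-\epsilon)m_n$ has coverage tending to zero. Both bands therefore attain the smallest possible radius to first order, although they do not assume linearity. For averages of bounded variables with $m_n\asymp(\log p)^{1/2}$, the growth condition is only $\log p=o(n)$.

### 4.2 The deletion condition

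**Proposition 3.** *Consider Algorithm 1 with $B=\infty$, $\lambda_j=1$, $\kappa=1/2$ and fixed $\tau$.*

*(a) There are learners, with $p\to\infty$, such that for every $\ell=o(\log p)$ assumptions A6 and A7 hold with $\delta\to0$ and $w\to0$, yet the coverage tends to zero.*

*(b) There is an inverse probability weighted mean satisfying A6 with $\delta=0$, for which the coverage is at most $7/8+o(1)$ for every fixed $\alpha$ and $w<1/4$.*

Thus the order $\log p$ in Theorem 2 is sharp, and A7 cannot be dropped for half-samples. The example in (b) is an extreme case of under-representation, in which only a handful of outcomes are observed.

## 5 A monotone mDR-learner

### 5.1 Background and methods

In the trial analyzed by Pryce et al. (2024), the benefit of hormonal therapy is expected to grow with progesterone receptor level. This suggests an isotonic final stage. Estimators of this type have cube-root, non-normal limits, and the ordinary bootstrap can be inconsistent for them (Sen et al., 2010). Their largest error has required a specialized extreme value theory (Durot et al., 2012).

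Let the records be i.i.d., and let $X\in[0,1]$ have a continuous positive density. Suppose $\theta$ has a continuous positive derivative. Estimate the nuisance functions on an independent sample, condition on that sample, and write $\tilde Y$ for the resulting version of (1). Assume that:

- $|\tilde Y|\le M$;
- $\operatorname{Var}(\tilde Y\mid X=x)$ converges uniformly to a continuous positive function;
- $\sup_x|\mathbb E[\tilde Y\mid X=x]-\theta(x)|=o(n^{-1/3})$.

The last requirement is a product-rate condition. Writing $e_a(Z)=P(A=a,C=1\mid Z)$, the bias equals

$$
\sum_{a=0}^1(2a-1)\,\mathbb E\big[(e_a/\hat e_a-1)(\mu^a-\hat\mu^a)\mid X=x\big].
$$

We use isotonic regression with a minimum window $h=n^{-1/2}$,

$$
T_j(O_S)=\max_{a\le x_j-h}\ \min_{b\ge x_j+h}\ \operatorname{average}\{\tilde Y_i:i\in S,\ a<X_i\le b\},
$$

where an empty average is zero.

### 5.2 Findings

**Proposition 4.** *Let $x_1,\dots,x_p$, with $p\le n$, lie in a fixed compact subinterval of $(0,1)$. Run Algorithm 1 with fixed $\tau$, $\kappa=1/2$, $\lambda_j=1$, $w=n^{-2/5}$ and $B\ge\log^2n$. For all large $n$, the band covers the true CATE at all $p$ points with probability at least $1-\alpha$. Its largest width is $O_P\{(\log n/n)^{1/3}\}$.*

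The procedure requires no estimate of a derivative, density or variance. Its coverage proof uses only a pointwise limit and a count of observations.

## 6 Discussion

We have shown that simultaneous inference by subsampling does not depend on linearity. Since the form of the records is unrestricted, Theorems 1–3 apply equally to the mEP-learner, to learners using post-baseline covariates, and to estimators outside causal inference.

Several limitations remain. First, resampling cannot reveal a bias that dominates the learner's variability. Coverage of the true CATE still needs A6, or median unbiasedness in Theorem 3. This may fail near a discontinuity or in a poorly represented subgroup.

Second, the optimality of the width is a first-order statement. For a normal linear learner with $\alpha=0.05$, $\kappa=1/2$ and small $\tau$, Algorithm 1 adds about 5.3 standard errors to the 99% simultaneous critical value. This is substantial at moderate $p$.

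Finally, we have not optimized the constants or studied numerical performance. In particular, $K$ is large and $W_\ell$ is expensive to compute, so Theorem 3 should be read as an existence result. Reducing these costs is a natural next step.

## Appendix A. Comparison inequality – Proofs

We use Lindeberg's replacement method with a smooth maximum, a device familiar from Chatterjee (2005) and Chernozhukov et al. (2013). Bounding the Hessian multiplicatively, as in Bach (2010), avoids any accumulation of third-order errors.

For $\zeta>0$, let $\Psi(v)=\zeta^{-1}\log\sum_{j=1}^Ne^{\zeta v_j}$. This function is convex, and

$$
\max_jv_j\le\Psi(v)\le\max_jv_j+\zeta^{-1}\log N.\tag{4}
$$

With $q_j(v)=e^{\zeta v_j}/\sum_ke^{\zeta v_k}$, its Hessian form is

$$
H_v(a):=a^\top\nabla^2\Psi(v)a=\zeta\min_{c\in\mathbb R}\sum_jq_j(v)(a_j-c)^2 .
$$

**Lemma 1.** *If $v$ is fixed and the random vector $V$ satisfies $\max_j|V_j-v_j|\le s$, then*

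$$
\tfrac12e^{-2\zeta s}\,\mathbb EH_v(V-\mathbb EV)\le\mathbb E\Psi(V)-\Psi(\mathbb EV)\le\tfrac12e^{2\zeta s}\,\mathbb EH_v(V-\mathbb EV).
$$

*Proof.* If $\max_j|v'_j-v_j|\le s$, each ratio $q_j(v')/q_j(v)$ lies in $[e^{-2\zeta s},e^{2\zeta s}]$. Hence $e^{-2\zeta s}H_v\le H_{v'}\le e^{2\zeta s}H_v$. This applies along the segment from $\mathbb EV$ to $V$. Expand $\Psi(V)$ to second order about $\mathbb EV$ and take expectations. ∎

**Theorem 1 proof.** Put $s=\eta_f+\eta_g$, which we may assume positive, and $\zeta=\log(1+\tau)/(4s)$. Let $I_i$ and $I'_i$ indicate $i\in S$ and $i\in S'$. For $k=0,\dots,n$, define

$$
V^k=\mathbb E[f(O_S)\mid O,(I_i)_{i>k}]-\mathbb E[g(O_{S'})\mid(O_i,I'_i)_{i>k}].
$$

Then $V^0=f(O_S)-g(O_{S'})$ and $V^n=\mathbb E^*f(O_S)-\mathbb Eg(O_{S'})$. By (4), it suffices to prove $\mathbb E\Psi(V^k)\le\mathbb E\Psi(V^{k-1})$ for each $k$.

Condition on $(O_i,I_i,I'_i)_{i\ne k}$. Separating out the value obtained when slot $k$ is blank, we can write

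$$
V^{k-1}=v+I_k\,a(O_k)-I'_k\,b(O_k),\qquad V^k=v+\rho\,a(O_k)-\rho'\,\mathbb Eb(O_k).
$$

Here $v$ is fixed, $|a_j|\le\eta_f$ and $|b_j|\le\eta_g$. Both vectors lie within $s$ of $v$ in every coordinate, and they have the same mean $\bar v$.

Write $a=a(O_k)$. Since $\mathbb EH_v(a-\mathbb Ea)\le\mathbb EH_v(a)$, Lemma 1 gives

$$
\mathbb E\Psi(V^k)\le\Psi(\bar v)+\tfrac12e^{2\zeta s}\rho^2\,\mathbb EH_v(a).
$$

Given $(O_k,I'_k)$, the vector $V^{k-1}$ differs from its conditional mean by $(I_k-\mathbb E[I_k\mid I'_k])a$. This multiplier is independent of $O_k$. By (3), its mean square is

$$
\rho(1-\rho/\rho')=\rho^2(1+\tau).
$$

Apply Lemma 1 conditionally on $(O_k,I'_k)$, and then apply Jensen's inequality to the conditional mean. This gives

$$
\mathbb E\Psi(V^{k-1})\ge\Psi(\bar v)+\tfrac12e^{-2\zeta s}(1+\tau)\rho^2\,\mathbb EH_v(a).
$$

The two bounds coincide, because $e^{4\zeta s}=1+\tau$. ∎

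**Corollary 1 proof.** Regard $\bar T(\omega)=\mathbb E\,T(\omega_S)$ as a function of lists. Its scaled coordinates have sensitivity $\eta$. Apply Theorem 1 with $\rho'=1$ to the $2p$ pairs $(f,g)=(\pm T_j/\lambda_j-r,\ \pm\bar T_j/\lambda_j)$, together with the pair $(0,0)$. ∎

## Appendix B. Half-sample band – Proofs

We first replace events about the learner by functions of small sensitivity. Lipschitz extensions are used in a similar way in differential privacy (Kasiviswanathan et al., 2013).

Let $d$ count the slots in which two lists differ, and let $\mathcal G=\{\omega:W_\ell(\omega)\le w\}$. For a Borel set $E$, put

$$
h_E(\omega)=\{1-d(\omega,E\cap\mathcal G)/\ell\}_+,
$$

with $h_E=0$ if $E\cap\mathcal G$ is empty. The sublevel sets of this distance are analytic. Hence $h_E$ is universally measurable, which suffices for all the expectations we take.

**Lemma 2.** *The function $h_E$ has sensitivity $1/\ell$ and equals one on $E\cap\mathcal G$. If $\omega\in\mathcal G$ and $h_E(\omega)>0$, then $\|T(\omega)-T(\omega')\|\le2w$ for some $\omega'\in E$.*

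*Proof.* The first two claims follow from the definition. For the last, choose $\omega'\in E\cap\mathcal G$ with $d(\omega,\omega')<\ell$. Blanking the slots where they differ gives a common list, whose fit is within $w$ of both fits. ∎

The next lemma is a version of Borell's (1985) inequality. Its proof follows the tensorization argument of De et al. (2016).

**Lemma 3.** *For each $\epsilon\in(0,1)$ there is $\eta>0$ such that, whenever $\rho\le1/2$ and $f,g$ are $[0,1]$-valued with sensitivity $\eta$,*

$$
\mathbb E[f(O_S)g(O)]\ge\Gamma\{\mathbb Ef(O_S),\mathbb Eg(O)\}-\epsilon .
$$

*Proof.* The function $\Gamma$ is the Gaussian copula with correlation $-1/\sqrt2$. It is therefore symmetric, nondecreasing and 1-Lipschitz in each argument. With $s=\Phi^{-1}(x)$ and $t=\Phi^{-1}(y)$, we have $\Gamma_x=\Phi(s+\sqrt2t)$ and $\Gamma_y=\Phi(t+\sqrt2s)$. Differentiating again shows that all second derivatives are positive and

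$$
\Gamma_{xx}\Gamma_{yy}=\Gamma_{xy}^2/2.\tag{5}
$$

Convexity in $y$, with $\Gamma(x,0)=0$ and $\Gamma(x,1)=x$, gives $\Gamma(x,y)\le xy$.

Put $e=\epsilon/5$, and replace $f$ and $g$ by $e+(1-2e)f$ and $e+(1-2e)g$. Each side of the claim changes by at most $2e$. Let $\mathsf x_k$ and $\mathsf y_k$ be the conditional means of $f(O_S)$ and $g(O)$ given $(O_i,I_i)_{i\le k}$. These martingales stay in $[e,1-e]$, and their increments are at most $\eta$ in absolute value.

Given the past, the increments have the forms $I_ka(O_k)-\rho\,\mathbb Ea(O_k)$ and $b(O_k)$. Their covariance is $\rho\operatorname{Cov}(a,b)$, and the first has variance at least $\rho\operatorname{Var}(a)$. Their correlation is therefore at most $\sqrt\rho\le1/\sqrt2$ in absolute value.

Expand $\Gamma(\mathsf x_k,\mathsf y_k)$ about $(\mathsf x_{k-1},\mathsf y_{k-1})$. The first-order term has conditional mean zero. By (5), the second-order term has nonnegative conditional mean. The third derivatives are bounded on $[e,1-e]^2$, so the expected remainders total at most

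$$
C_e\eta\sum_k\mathbb E\{(\mathsf x_k-\mathsf x_{k-1})^2+(\mathsf y_k-\mathsf y_{k-1})^2\}\le C_e\eta .
$$

Thus $\mathbb E[fg]\ge\mathbb E\Gamma(f,g)\ge\Gamma(\mathbb Ef,\mathbb Eg)-C_e\eta$. Take $\eta=e/C_e$. ∎

**Theorem 2 proof.** Replace $T$ by the $2p$ coordinates $\pm(T_j-\theta_j)/\lambda_j$, with unit scales. Each coordinate now satisfies $P\{T_j(O_S)\le0\}\ge\kappa-\delta$, and $R=\max_j(T_j-L_j)$. Writing $L=\max_jL_j$, the band fails exactly when $L>\hat r+4w$.

Put $\beta=\alpha/5$ and $\gamma=\alpha/2$. We will choose a small $\epsilon>0$ depending only on $(\alpha,\kappa)$. We then take $c_0=\epsilon^2$, and $C_0$ sufficiently large in terms of $\epsilon$.

*Step 1: a good event.* Let $\mathcal E$ be the event that the following hold:

- $P^*(O_S\notin\mathcal G)\le\epsilon/2$;
- the empirical distribution functions of the $2p$ coordinates in the first batch, and of $R$ in the second, are uniformly within $\epsilon/2$ of their $P^*$ counterparts.

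For $R$, the probability $P^*$ also holds the first batch fixed. By Markov's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality,

$$
P(\mathcal E^c)\le2\delta/\epsilon+2(2p+1)e^{-B\epsilon^2/2}\le3\epsilon .
$$

*Step 2: smooth substitutes for the quantiles.* Let $\chi(t)$ equal one for $t\le\epsilon$ and zero for $t\ge2\epsilon$, and be linear in between. For $r\in\mathbb R$, define the following functions of a list $\omega$, with expectations over $S$ only:

$$
F_j(\omega)=\mathbb E\,h_{\{T_j\le0\}}(\omega_S),\qquad\psi_j=\chi(F_j-u),\qquad f_{j,r}=h_{\{T_j>r\}},
$$

$$
Q_r(\omega)=\mathbb E\max_j\{f_{j,r}(\omega_S)-\psi_j(\omega)\}_+,\qquad D_r=\chi(Q_r-\beta).
$$

All take values in $[0,1]$, and $D_r$ is nondecreasing in $r$. In the order displayed, their sensitivities are at most

$$
1/\ell,\qquad1/(\epsilon\ell),\qquad1/\ell,\qquad2/(\epsilon\ell),\qquad2/(\epsilon^2\ell).
$$

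When no argument is shown, they are evaluated at $O$.

*Step 3: a pointwise bound.* We have $\mathbb EF_j\ge\kappa-2\delta$ and $F_j\psi_j\le(u+2\epsilon)\psi_j$. For $C_0$ large, Lemma 3 applies to $h_{\{T_j\le0\}}$ and $\psi_j$. With $y=\mathbb E\psi_j$, it gives

$$
\Gamma(\kappa,y)-uy\le3\epsilon+2\delta\le5\epsilon .
$$

The left side is strictly convex in $y$, and it vanishes at $0$ and $\alpha/6$. Consequently

$$
\max_j\mathbb E\psi_j\le v_\epsilon,\tag{6}
$$

where $v_\epsilon$ depends only on $(\alpha,\kappa,\epsilon)$ and tends to $\alpha/6$ as $\epsilon\to0$.

*Step 4: the radius is rarely too small.* Work on $\mathcal E$. If $\psi_j<1$, then $F_j>u+\epsilon$. Lemma 2 gives $P^*\{T_j(O_S)\le2w\}>u+\epsilon/2$, and so $L_j\le2w$.

Suppose now that $O_S\in\mathcal G$ and $f_{j,r}(O_S)>\psi_j$. Then $T_j(O_S)>r-2w$ and $L_j\le2w$, so $R>r-4w$. It follows that

$$
Q_r\le P^*(R>r-4w)+\epsilon/2 .
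$$

In particular, $\hat r+4w\le r$ implies $Q_r\le\beta+\epsilon$, and hence $D_r=1$.

Define the deterministic threshold $r_0=\inf\{r:\mathbb ED_r\ge\gamma\}\in[-\infty,\infty]$. For $r<r_0$ we have $P(\mathcal E,\ \hat r+4w\le r)\le\mathbb ED_r<\gamma$. Therefore

$$
P(\mathcal E,\ \hat r+4w<r_0)\le\gamma.\tag{7}
$$

*Step 5: the error is rarely too large.* Fix $r>r_0$ and put $\gamma_r=\mathbb ED_r\ge\gamma$. Apply Theorem 1 with $\rho'=1$ to

$$
f_j=f_{j,r},\qquad g_j=\psi_j+1-D_r,
$$

together with the pair $(0,0)$. The remainder is at most $16\log(2p+1)/\{\epsilon^2\ell\log(1+\tau)\}$, which is at most $\epsilon$ for $C_0$ large.

For $a,b\in[0,1]$ we have $(a+b-1)_+\le ab$. The expected maximum on the right side of Theorem 1 is therefore at most

$$
\mathbb E[D_rQ_r]\le(\beta+2\epsilon)\gamma_r .
$$

On $\mathcal E\cap\{L>r\}$, some $j$ satisfies $P^*\{T_j(O_S)\le r\}<u+\epsilon/2$. For this $j$, $\mathbb E^*f_{j,r}(O_S)\ge1-u-\epsilon$. By (6), $\mathbb Eg_j\le v_\epsilon+1-\gamma_r$. The maximum on the left side of Theorem 1 is thus at least $\gamma_r-u-v_\epsilon-\epsilon$ on this event, and it is always nonnegative. For small $\epsilon$, we obtain

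$$
P(\mathcal E,\ L>r)\le\frac{(\beta+2\epsilon)\gamma_r+\epsilon}{\gamma_r-u-v_\epsilon-\epsilon}\le\frac{(\beta+2\epsilon)\gamma+\epsilon}{\gamma-u-v_\epsilon-\epsilon}.\tag{8}
$$

Letting $r\downarrow r_0$ gives the same bound for $P(\mathcal E,\ L>r_0)$. If $r_0=\infty$, that event is empty.

*Step 6: conclusion.* If the band fails, then either $\hat r+4w<r_0$ or $L>r_0$. The failure probability is therefore at most $3\epsilon$ plus the bounds in (7) and (8). Since $u+\alpha/6\le\alpha/4$, the limit of this sum as $\epsilon\to0$ is at most

$$
\alpha/2+2\alpha/5<\alpha .
$$

Choose $\epsilon$ so that the sum is at most $\alpha$. ∎

## Appendix C. Nested-sample band – Proof

**Theorem 3 proof.** Make the same reduction to $2p$ coordinates, so that $P\{T_j(O_{S'})\le0\}\ge1/2$, and write $L=\max_jL_j$. Put

$$
R=\|T(O_S)-T(O_{S'})\|,\qquad W=\max\{W_\ell(O_S),W_\ell(O_{S'})\}.
$$

Let $r_0$ and $w_0$ be their unconditional $(1-2\beta)$ quantiles.

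*Step 1: the estimated quantiles.* Finner's (1992) inequality states that

$$
\mathbb E\prod_s\phi_s(O_s)^{c_s}\le\prod_s\{\mathbb E\phi_s(O_s)\}^{c_s}
$$

for independent records, nonnegative functions $\phi_s$ indexed by subsets $s$, and weights $c_s\ge0$ with $\sum_{s\ni i}c_s\le1$ for every $i$.

Let $\varphi(O_{S'})=P(R\ge r_0\mid O,S')$ and $F=\mathbb E^*\varphi(O_{S'})=P^*(R\ge r_0)$. Then $\mathbb EF\ge2\beta$. Take $c_s=KP(S'=s)$ and $\phi_s=2^{-\varphi}$, noting that $2^{-\varphi}\le1-\varphi/2$. We obtain

$$
\mathbb E\,2^{-KF}\le e^{-K\mathbb EF/2}\le e^{-K\beta}.
$$

The event $\hat r<r_0$ implies $F\le\beta$. By Markov's inequality, its probability is at most $e^{-K\beta(1-\log2)}\le e^{-K\beta/4}\le\beta$. The same argument gives $P(\hat w<w_0)\le\beta$.

*Step 2: the largest error.* Use Lemma 2 with $w=w_0$, and put $r=r_0+4w_0$. Apply Theorem 1 to

$$
f_j=h_{\{T_j>r\}},\qquad g_j=1-h_{\{T_j\le0\}},
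$$

together with the pair $(0,0)$. By the choice of $\ell$, the remainder is at most $\beta$.

If $W\le w_0$ and $f_j(O_S)>g_j(O_{S'})$, then $T_j(O_S)>r-2w_0$ and $T_j(O_{S'})\le2w_0$, so $R>r_0$. The expected maximum on the right side is therefore at most

$$
P(W>w_0)+P(R>r_0)\le4\beta .
$$

On the left side, $\mathbb Eg_j(O_{S'})\le1/2+2\beta$. Also, $L_j>r$ implies $\mathbb E^*f_j(O_S)\ge3/4-P^*(W>w_0)$. The maximum on the left is thus at least

$$
\tfrac14\mathbb 1\{L>r\}-2\beta-P^*(W>w_0).
$$

Taking expectations gives $P(L>r)/4-4\beta\le5\beta$, so $P(L>r)\le36\beta$. Together with Step 1, the failure probability is at most $38\beta<\alpha$. ∎

## Appendix D. Width and sharpness – Proofs

**Proposition 1 proof.** Let $n=p$ be even, $O_i\sim N(0,I_p)$, $\theta=0$ and $t=(2\log p)^{1/2}$. Let $g$ be odd and continuous, with slope one on $[0,0.9t]$ and slope one half beyond. Put $T_j(O_S)=g(\sqrt n\,\bar O_{S,j})$, where $\bar O_S$ is the subsample mean. Each $T_j$ is symmetric about zero. Deleting $\lceil\log^2n\rceil$ records changes the fit by $O_P(n^{-1/2}\log^{5/2}n)$, uniformly in $j$.

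Let $S$ be uniform of size $n/2$. Write $V_j=\sqrt n\,\bar O_j$ and $V'_j=\sqrt n(\bar O_{S,j}-\bar O_j)$. These are $2p$ independent standard normal variables. Hence, with probability tending to one,

$$
\max_j(V_j^2+V_j'^2)\le1.002\,t^2,\qquad\max_jV_j\ge0.99\,t .
$$

The $P^*$-variance of $V'_j$ is the sample variance $s_j^2$, and $\max_j|s_j-1|=o_P(1)$. We can generate $S$ by pairing the records at random and choosing one from each pair. The fourth moment bound for Rademacher sums then gives $\mathbb E^*V_j'^4\le12s_j^4$. Therefore

$$
\mathbb E^*\big[V_j'^2\,\mathbb 1\{|V'_j|>0.01t\}\big]=o_P(1)\quad\text{uniformly in }j.
$$

Comparing $g$ with its local linear piece shows that, uniformly,

$$
\hat\lambda_j=1+o_P(1)\ \text{ if }|V_j|\le0.89t,\qquad\hat\lambda_j=\tfrac12+o_P(1)\ \text{ if }V_j\ge0.99t .
$$

In all cases $\hat\lambda_j\ge s_j/2$, because the slope of $g$ is at least one half.

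Now $|T_j(O_S)-T_j(O)|\le|V'_j|$. This is at most $1.001t$ for all $j$, and at most $0.46t$ when $|V_j|>0.89t$. By Markov's inequality, $\hat c\le1.01t$ with probability tending to one. At a coordinate with $V_j\ge0.99t$, the band (2) then has center at least $0.945t$ and half-width at most $0.51t$. It excludes zero. ∎

**Proposition 2 proof.** (a) By Markov's inequality, with probability at least $1-2\epsilon$, the fraction of fits with $\|T-\theta\|>e$ is below $u$ in both batches. The first batch then gives $L_j\ge\theta_j-e\lambda_j$ and $U_j\le\theta_j+e\lambda_j$. Since $u\le\alpha/5$, the second gives $\hat r\le2e$.

(b) Put $\Delta=\sum_ie_i\xi_i$, where $e_i=I_i/\rho-I'_i/\rho'$. These multipliers are centered, have variance $1+\tau$, and are bounded by $1/\rho$.

Fix $t>0$, and replace the summands $e_i\xi_i/\{(1+\tau)(1+t)\}^{1/2}$ by $\xi_i$ one at a time. Each replacement multiplies the covariance of that summand by $1+t$. Apply Lemma 1 to the $2p$ signed coordinates, with $s=s_n/\rho$ and $e^{4\zeta s}=1+t$. It shows that no replacement decreases the expected smooth maximum. By (4),

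$$
\frac{\mathbb E\|\Delta\|}{\{(1+\tau)(1+t)\}^{1/2}}\le m_n+\frac{4s_n\log(2p)}{\rho\log(1+t)}.
$$

As $t$ is arbitrary, $\mathbb E\|\Delta\|\le\{1+o(1)\}m_n$.

For a sum of i.i.d. centered vectors bounded by $s$, the variance of its maximum norm is at most the largest coordinate variance plus $2s$ times the expected norm (Boucheron et al., 2013, Theorem 11.10). Both $\|\Lambda\|$ and $\|\Delta\|$ therefore have variance $o(m_n^2)$. It follows that

$$
\|\Lambda\|=\{1+o_P(1)\}m_n,\qquad\|\Delta\|\le\{1+o_P(1)\}m_n .
$$

Next, $\rho^{-1}\sum_{i\in S}\xi_{ij}$ has $P^*$-mean $\Lambda_j$ and $P^*$-variance at most $\rho^{-1}\sum_i\xi_{ij}^2$. Applying $e^y\le1+2y$ to $y=\xi_{ij}^2/s_n^2\in[0,1]$, and bounding the maximum by exponential moments, gives

$$
\mathbb E\max_j\sum_i\xi_{ij}^2\le2+s_n^2\log p=o(m_n^2).
$$

By Chebyshev's inequality and the assumed expansion,

$$
\max_jP^*\{|T_j(O_S)-\theta_j-\Lambda_j|>\epsilon m_n\}=o_P(1)\quad\text{for every }\epsilon>0 .
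$$

Thus $L_j$ and $U_j$ equal $\theta_j+\Lambda_j+o_P(m_n)$ uniformly in $j$. In either algorithm, $\hat r$ is therefore a conditional quantile of $\|\Delta\|+o_P(m_n)$. Markov's inequality gives $\hat r\le\{1+o_P(1)\}m_n$, and likewise $\hat w=o_P(m_n)$. ∎

**Proposition 3 proof.** (a) Let the records be uniform on $\{1,\dots,10n\}$. Index the coordinates by the subsets $J$ of size $n$, so that $\log p\asymp n$. Let $T_J$ be the proportion of the subsample lying in $J$, with $\theta_J=1/10$.

The central limit theorem gives A6 with $\delta\to0$. Since $|S|\ge n/4$ with probability tending to one, A7 holds with $w=4\ell/n\to0$.

The difference $T_J(O_S)-T_J(O)$ has $P^*$-second moment $O(1/n)$, uniformly in $J$ and in the data. Hence $L_J$ and $U_J$ are uniformly within $o(1)$ of $T_J(O)$. Moreover $|T_J(O_S)-T_J(O)|\le1-|S|/n$, so

$$
\hat r\le1-\rho+o(1)\le2/3+o(1).
$$

Some $J$ contains every observed record, and for it $T_J(O)=1$. Its lower limit is at least $1/3-o(1)$, which exceeds $1/10$ for large $n$.

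(b) Let $p=1$ and $Y\equiv1$, so that $\theta=1$. Let the observation probability $G$ solve $(1-\rho G)^n=1/2$, which implies $\rho nG\le\log2$. The learner

$$
T(O_S)=(\rho nG)^{-1}\sum_{i\in S}C_iY_i
$$

is zero with probability one half and exceeds one otherwise, so A6 holds. With probability $(1-G)^n\to2^{-1/\rho}\ge1/8$, no outcome is observed. The reported interval is then $[-4w,4w]$, which excludes one. ∎

## Appendix E. Monotone mDR-learner – Proof

**Proposition 4 proof.** Take $\ell=\lceil\log^2n\rceil$. For coverage, it suffices by Theorem 2 to verify A6 and A7 with $\delta\to0$.

*Assumption A7.* By a Chernoff bound, with probability tending to one, every window $(x_j-h,x_j+h]$ contains at least $c\sqrt n$ subsampled records. Deleting $\ell$ records then changes each average in the definition of $T_j$ by $O(n^{-1/2}\log^2n)$. The same bound holds for $T_j$, and it is eventually below $n^{-2/5}$.

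*Assumption A6.* We use the localization argument of Kim and Pollard (1990). By compactness, it suffices to show that both probabilities in A6 tend to $1/2$ along any sequence of query points $x_n\to x$. Define

$$
\Xi_n(t)=n^{-1/3}\sum_{i\in S}\{\tilde Y_i-\theta(x_n)\}\big[\mathbb 1\{X_i\le x_n+tn^{-1/3}\}-\mathbb 1\{X_i\le x_n\}\big]
$$

for $x_n+tn^{-1/3}\in[0,1]$. Let $M_n^+$ and $M_n^-$ be its minima over $t\ge n^{-1/6}$ and $t\le-n^{-1/6}$ respectively. When the central window is nonempty, the fit at $x_n$ is at most $\theta(x_n)$ exactly when $M_n^+\le M_n^-$. It is at least $\theta(x_n)$ exactly when $M_n^+\ge M_n^-$.

The summands are bounded multiples of interval indicators. The central limit theorem for classes changing with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.22) therefore gives

$$
\Xi_n(t)\Rightarrow c_1\mathbb W(t)+c_2t^2
$$

uniformly on compact sets. Here $\mathbb W$ is two-sided Brownian motion and $c_1,c_2>0$.

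Our assumptions give $\mathbb E\,\Xi_n(t)\ge ct^2-o(1)|t|$ over the whole range of $t$. Theorem 2.14.1 of the same book gives

$$
\mathbb E\sup_{|t|\le r}|\Xi_n(t)-\mathbb E\,\Xi_n(t)|\le C\sqrt r .
$$

Summing Markov's inequality over dyadic ranges of $|t|$ yields $P\{\inf_{|t|\ge r}\Xi_n(t)\le0\}\le Cr^{-3/2}$ for $r\ge1$ and large $n$.

The limit process is almost surely negative somewhere on each half-line. Hence $(M_n^+,M_n^-)$ converges in law to its two half-line minima. These are exchangeable. They are also almost surely different, because the limit has a unique minimizer (Kim and Pollard, 1990, Lemma 2.6). Both probabilities in A6 therefore tend to $1/2$.

*Width.* Put $k_n=(\log n/n)^{1/3}$. Choosing $b=x_j+k_n$ bounds $T_j$ above by the largest average over the windows $(a,x_j+k_n]$ with $a\le x_j-h$. With probability tending to one, all these windows contain at least $cnk_n$ subsampled records.

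Given the covariates $X_i$ and $S$, each average has mean at most $\theta_j+O(k_n)$. Hoeffding's inequality and a union bound over at most $n^2$ distinct windows give $\max_j(T_j-\theta_j)=O_P(k_n)$. Choosing $a=x_j-k_n$ gives the corresponding lower bound. Since $w=o(k_n)$, Proposition 2(a) completes the proof. ∎
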